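# Nearest-Neighbor Consistency for Wasserstein and Gromov-Wasserstein Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-nearest neighbor ($k$-NN) rule is widely applied to weighted point clouds and weighted graphs, with a transport cost as the distance. Existing consistency guarantees for such data restrict either the weights or the locations of the atoms. In this paper, we determine when the rule is Bayes consistent if both vary freely. The answer is the same for the Wasserstein distance, the Gromov-Wasserstein (GW) distance, and their partial versions, and it depends on the exponent $p$ of the cost. For $p=1$, the rule is consistent for every distribution of finite objects. For $1<p\le2$, it is consistent whenever the expected number of atoms is finite, and no weaker moment condition suffices. For $p>2$ and for $p<1$, there are noiseless problems on objects with at most three atoms on which its error stays arbitrarily close to one. Finally, we show that partial transport restores consistency for every $p\ge1$ once discarding mass is cheaper than moving it between atoms.

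## 1 Introduction

Stone's theorem [1] states that the $k$-NN rule in $\mathbb R^d$ is universally consistent: its risk tends to the Bayes risk for every distribution, provided that $k\to\infty$ and $k/n\to0$. In many applications, however, each data point is itself a finite weighted set. Images are compared by the earth mover's distance between their signatures [2], documents by transporting word embeddings [3], and shapes by the GW distance [4] or its partial version [5]. Nearest-neighbor search is a standard use of all these distances, and Stone's theorem covers none of them. Two lines of work address this gap: 1) the theory of $k$-NN in general metric spaces, and 2) results for particular families of measures.

In the first line, Preiss [6] characterized the metric spaces in which Lebesgue's differentiation theorem holds for every measure. They are those of $\sigma$-finite dimension in a covering sense. The $k$-NN rule is universally consistent in these spaces [7, 8], and a converse is proved in [9]. The covering condition is delicate. It is not preserved by bi-Lipschitz changes of metric, and it can fail in finite dimension when different directions scale differently [10]. It therefore has to be decided separately for each distance.

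In the second line, Ponnoprat [11] showed that $k$-NN is not universally consistent on the full Wasserstein space over $(0,1)$. The same work gives positive results for some parametric families, and for discrete measures with rational masses or a prescribed support. Hohmeier, Fraiman and Moosmueller [12] proved universal consistency under $GW_2$, and under a fused variant, for finite spaces with uniform weights. To our knowledge, the basic case in which weights and locations are both real-valued has remained open.

Our approach comes from the Partial Gromov-Wasserstein (PGW) metric of Bai et al. [5]. There, matched mass pays for its distortion and unmatched mass pays a flat price. An auxiliary point turns partial plans into full plans, which can then be glued. We show that near a finite object even the *balanced* costs have this two-part form, except that the price of unmatched mass depends on the positions of the atoms. For $p\ge1$, this dependence is the only obstacle to consistency, and we quantify it by gluing.

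**Contributions.** The table shows whether $k$-NN is consistent for all distributions in a given class. Here $N$ is the number of atoms.

| Exponent | $N\le3$ | $\mathbb EN<\infty$ | $N<\infty$ |
|---|---|---|---|
| $0<p<1$ | no | no | no |
| $p=1$ | yes | yes | yes |
| $1<p\le2$ | yes | yes | no |
| $p>2$ | no | no | no |

- **Consistency with free weights and locations.** The positive entries follow from a covering bound that is linear in $N$. We also extend the uniform-weight GW theorem of [12] to every $p\ge1$ and every countable set of weights.
- **Matching counterexamples.** We prove the negative entries and the optimality of the first moment. In particular, the restriction on the weights in [12] cannot simply be removed.
- **Consistency from partial transport.** For well-separated objects, the partial costs are consistent for every $p\ge1$, with no moment condition. The separation threshold is sharp for $p>2$.

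## 2 Background

We first describe the four costs in a common notation and recall the relation between the partial and balanced problems. We then introduce the $k$-NN rule.

### 2.1 Balanced and Partial Transport Costs

A *finite object* $z=(x,w)$ has $N(z)\ge1$ atoms with weights $w_a>0$ and total mass $|w|$. We consider two kinds.

- **Order $r=1$:** a measure $\sum_aw_a\delta_{x_a}$ with distinct atoms in $\mathbb R^d$, where $d\ge1$ and the norm is arbitrary.
- **Order $r=2$:** a finite metric measure space, up to isomorphism. We set $x_{ac}=\operatorname{dist}(a,c)^q$ for a fixed $q\ge1$.

Let $p>0$ and $L(A,B)=\|A-B\|^p$. For a non-negative matrix $\gamma$, define

$$F(\gamma)=F(\gamma;x,x')=\sum_{\mathbf a,\mathbf b}L(x_{\mathbf a},x'_{\mathbf b})\prod_{i=1}^r\gamma_{a_ib_i},$$

where $\mathbf a,\mathbf b$ range over $r$-tuples of atoms. Let $\Gamma(w,w')$ be the set of plans with marginals $w,w'$, and let $\Gamma_\le(w,w')$ be the set of plans with marginals at most $w,w'$.

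**The balanced cost** between objects of mass one is
$$D(z,z')=\min_{\gamma\in\Gamma(w,w')}F(\gamma).$$
This is $W_p^p$ for $r=1$ and the GW cost for $r=2$.

**The partial cost** between objects of arbitrary mass, with penalty $\lambda>0$, is
$$D(z,z')=\min_{\gamma\in\Gamma_\le(w,w')}F(\gamma)+\lambda\big(|w|^r+|w'|^r-2|\gamma|^r\big).$$
This is partial optimal transport for $r=1$ and PGW for $r=2$.

In each of the four cases, $D^{1/p}$ is a metric when $p\ge1$ [13, 14, 15, 5]. We write $\Omega$ for the corresponding space of finite objects. Each set $\{N\le m\}$ is $\sigma$-compact, so $\Omega$ is separable and $N$ is measurable.

**Padding.** To pad an object to mass $M$, add an auxiliary atom $\hat\infty$ of weight $M-|w|$. The original atoms are called *real*. Set $x_{\mathbf a}=\infty$ whenever $\mathbf a$ contains $\hat\infty$. Extend $L$ by $L(A,\infty)=L(\infty,A)=\lambda$ for finite $A$, and $L(\infty,\infty)=0$.

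**Proposition 2.1** ([16, 5]).

(a) *If $M\ge|w|+|w'|$, the partial cost equals the minimum of $F$ over full plans between the padded objects.*

(b) *If $|w|=|w'|=1$ and $L(x_{\mathbf a},x'_{\mathbf b})\le2\lambda$ for all real tuples, the partial and balanced costs agree.*

For (a), restriction to the real atoms is a bijection from full plans to partial plans. The tuples on which exactly one kernel is infinite have mass $|w|^r+|w'|^r-2|\gamma|^r$. For (b), the partial objective is non-increasing in $\gamma$, and every partial plan is dominated by a full one.

### 2.2 The $k$-Nearest Neighbor Rule

Let $(Z,Y),(Z_1,Y_1),\dots,(Z_n,Y_n)$ be i.i.d. in $\Omega\times\{0,1\}$. The rule predicts $Y$ by a majority vote among the $k$ samples with the smallest $D(Z,Z_i)$. Ties in distance are broken by independent uniform variables. Let $R_{n,k}$ be its probability of error and $R^*$ the Bayes risk.

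A sequence $k_n$ is *admissible* if $k_n\to\infty$ and $k_n/n\to0$. The rule is *consistent* for the law of $(Z,Y)$ if $R_{n,k_n}\to R^*$ for every admissible sequence.

## 3 The Consistency Problem for Transport Costs

All statements in this section apply to each of the four costs, unless indicated otherwise. Define the *separation* of an object by

$$\operatorname{sep}(z)=\min_{a\ne b}\|x_a-x_b\|^p\quad(r=1),\qquad \operatorname{sep}(z)=\min_{a\ne b}\frac1{|w|}\sum_cw_c|x_{ac}-x_{bc}|^p\quad(r=2).$$

An object with one atom has infinite separation. Our first main result is the following.

**Proposition 3.1.** *The $k$-NN rule is consistent under any one of these conditions:*

(a) *$p=1$.*

(b) *$1<p\le2$ and $\mathbb EN(Z)<\infty$.*

(c) *$p\ge1$, the cost is partial, and $\operatorname{sep}(Z)>2\lambda$ almost surely.*

(d) *$p\ge1$ and the weights of $Z$ lie in a fixed countable set.*

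The proof is organized in Section 4 and completed in Appendices B and C. Our second main result shows that the conditions in (a) and (b) cannot be relaxed.

**Proposition 3.2.** *Let $p\ne1$ and $\varepsilon>0$. There are a law on $\Omega\times\{0,1\}$ with $R^*=0$ and a number $\alpha_0>0$ such that*
$$R_{n,k}\ge1-\varepsilon\qquad\text{whenever }1\le k\le\alpha_0n.$$
*If $p>2$, the law can be supported on objects with two atoms. For a partial cost, these objects can also be taken to satisfy $\operatorname{sep}>2\lambda-\varepsilon$. If $p<1$, the law can be supported on objects with at most three atoms and uniform weights.*

Finally, the first moment in Proposition 3.1(b) is optimal.

**Proposition 3.3.** *Let $p>1$ and $\varepsilon>0$. Let $k_n$ be admissible, and let $\psi\ge0$ be non-decreasing with $\psi(m)/m\to0$. There is a law with $R^*=0$ and $\mathbb E\psi(N(Z))<\infty$ such that $\limsup_nR_{n,k_n}\ge1-\varepsilon$.*

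Propositions 3.2 and 3.3 are proved in Section 5 and Appendix D. They hold for every tie-breaking rule.

## 4 Counting the Centers of a Star

A *star* consists of a *hub* $o\in\Omega$ and *centers* $z_1,\dots,z_m\in\Omega$ such that
$$D(z_i,o)<D(z_i,z_j)\qquad\text{for all }i\ne j.$$
Its *radius* is $\max_iD(z_i,o)$. This is the usual notion of a Besicovitch family: the hub is the nearest neighbor of every center. The next statement is a weighted form of the classical route from covering bounds to consistency [6, 7, 17]. It is proved in Appendix B.

**Proposition 4.1.** *Let $p\ge1$, and suppose that $Z$ lies almost surely in a countable union of sets $S\subset\Omega$. Suppose that for each $S$ there are $s>0$ and a function $\Lambda$ with $\mathbb E\Lambda(Z)<\infty$ such that every star with centers in $S$, hub $o\in\Omega$, and radius at most $s$ has at most $\Lambda(o)$ centers. Then $k$-NN is consistent.*

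The hub need not lie in $S$. It may have many more atoms than the centers, and this is the source of the moment condition.

**Charts.** Fix an object $z^0=(x^0,w^0)$ with $n_0$ labelled atoms. Let $G$ be the group of permutations preserving $x^0$ and $w^0$. A *chart* at $z^0$ is the set $S$ of $G$-invariant labelled objects with $n_0$ atoms whose kernel and weights are each within some $\epsilon_0>0$ of those of $z^0$.

For a partial cost, we pad all objects to a common integer mass $M\ge2|w^0|+4$, and weight vectors then include the auxiliary atom. On $S$, put
$$|x-x'|=\max_{\mathbf a\text{ real}}\|x_{\mathbf a}-x'_{\mathbf a}\|,\qquad \rho(z,z')=|x-x'|^p+\|w-w'\|_1 .$$
Set $\beta=0$ if the cost is partial and $\operatorname{sep}(z^0)>2\lambda$. Otherwise set $\beta=1$.

**Proposition 4.2.** *Let $p\ge1$. For every $z^0$ there are a chart $S$ and constants $s,C>0$ with the following property. Consider a star with $m$ centers in $S$, hub $o\in\Omega$, and radius at most $s$.*

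(i) *If $p=1$, or $\beta=0$, or all centers have the same weight vector, then $m\le C$.*

(ii) *If $1<p\le2$, then $m\le C\,N(o)$.*

The proof is given in Appendix C. It has three steps.

**Step 1. Local form of the cost.** On a chart, an optimal plan matches each atom to its counterpart, apart from mass of order $\|w-w'\|_1$. Hence $D$ is comparable to $\rho$. When $\beta=0$, all of the leftover mass passes through $\hat\infty$.

**Step 2. Replacing the hub.** Let $z_*$ be the center closest to $o$. Gluing padded plans along $o$ bounds $D(z,z_*)-D(z,o)$ for every other center $z$. The main error term is a concave function of $\|w-w_*\|_1$ with $O(N(o))$ linear pieces.

**Step 3. Comparing two centers.** We sort the centers into $O(N(o))$ classes. If two centers $z,z'$ of one class lie at very different scales around $z_*$, with $z$ the farther one, then $D(z,z')\le D(z,o)$. A star does not allow this. Centers at comparable scales are counted by a packing argument.

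*Proof of Proposition 3.1.* Fix $n_0$, $G$ and, for a partial cost, $M$. Consider the labelled objects with $n_0$ atoms and automorphism group $G$. For a partial cost, keep those of mass at most $M/2-2$. In case (c), keep only those with $\operatorname{sep}>2\lambda$. These objects form a subset of a Euclidean space, and their charts give a relatively open cover of it. This cover has a countable subcover, and there are countably many choices of $(n_0,G,M)$.

In case (d), split each chart further according to the weight vector. Now apply Propositions 4.1 and 4.2, with $\Lambda=CN$ in case (b) and $\Lambda=C$ otherwise. ∎

## 5 Counterexamples

Call a nonempty locally compact subset $S$ of a metric space *rich* if every open set meeting $S$ contains, for every $m\ge2$, a star with $m$ centers in $S$. The following statement adapts Preiss's tree construction [6]; see also [7, 9]. Its proof is in Appendix D.

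**Proposition 5.1.** *If $S$ is rich, then for every $\varepsilon>0$ there are $\alpha_0>0$ and a law with $R^*=0$ such that $R_{n,k}\ge1-\varepsilon$ whenever $1\le k\le\alpha_0n$. The law is carried by $S$ and the hubs of the chosen stars. If the objects in $S$ have two atoms and the hubs of the $m$-center stars have at most $m+2$ atoms, then the conclusion of Proposition 3.3 also holds.*

It remains to construct rich sets. Fix $\ell>0$, with $\ell^p<2\lambda$ for a partial cost. All objects below have mass one and satisfy the hypothesis of Proposition 2.1(b), so it suffices to treat the balanced costs. We regard a measure on the real line as an object of order 1 by placing it along a unit vector. We regard it as an object of order 2 by using the metric $|\cdot|^{1/q}$.

### 5.1 Two Atoms: $p>2$

Let $S$ consist of the objects $z(x,w)=(1-w)\delta_0+w\delta_x$, with $(x,w)$ in a small open neighborhood of $(\ell,1/3)$. By Remark C.2, the optimal plan moves only the excess mass. Thus, for $w\le w'$,

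$$D(z,z')=\begin{cases}w|x-x'|^p+(w'-w)\,x'^p,&r=1,\\[2pt] 2w(1-w')|x-x'|^p+2(w'-w)\big(wx^p+(1-w')x'^p\big),&r=2.\end{cases}\tag{1}$$

Fix $o=z(x,w)\in S$, and consider the curve $z_u=z(x+u,\,w-u^{p/2})$. Since $p/2>1$, its weight coordinate has derivative zero at $u=0$. By (1), there are constants $c,C>0$ such that
$$\frac{d}{dv}D(z_u,z_v)\Big|_{v=0^+}\ge c\,u^{p/2}-C\,u^{p-1}.$$
The right side is positive for small $u$, because $p/2<p-1$. For each such $u$, all sufficiently small $v>0$ therefore satisfy
$$D(z_u,z_v)>D(z_u,o)>D(z_v,o).$$
Choosing $u_1>u_2>\cdots$ inductively gives arbitrarily large stars with hub $o$, inside any neighborhood of $o$. Hence $S$ is rich, with hubs in $S$. For both orders, $\operatorname{sep}(z(x,w))=x^p$, which can be made arbitrarily close to $2\lambda$ by the choice of $\ell$.

### 5.2 Hubs with Many Atoms: $p>1$

Let $S$ consist of the objects $z(\ell,w)$ with $w$ near $1/3$. All costs scale by $\ell^p$, so we compute with $\ell=1$.

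Given $m$, put $T_{m+1}=m$. For $i=m,\dots,1$, choose $T_i\ge8T_{i+1}$ so large that $h_i=4T_{i+1}/T_i$ satisfies $T_ih_i^p\le1$. This is possible because $p>1$. For small $\epsilon>0$, define functions on $[0,1]$ by

$$f_i=\mathbf 1_{[0,\,w+\epsilon T_i]},\qquad g=\mathbf 1_{[0,w]}+\sum_{j=1}^mh_j\mathbf 1_{(w+\epsilon T_{j+1},\,w+\epsilon T_j]}.$$

Let $z_i\in S$ and $o$ be the laws of $f_i$ and $g$ under Lebesgue measure. Then $N(o)\le m+2$. Since $(1-h_i)^p\le1-h_i$,

$$\int|f_i-g|^p\le\epsilon\Big(T_i-h_i(T_i-T_{i+1})+\sum_{j<i}T_jh_j^p\Big)\le\epsilon(T_i-3T_{i+1}+m)\le\epsilon(T_i-2T_{i+1}).$$

We couple $z_i$ and $o$ through $(f_i,g)$. For $r=1$, the cost of this plan is the integral above.

For $r=2$, let $I=(w,w+\epsilon T_1]$. Outside $I$ we have $f_i=g\in\{0,1\}$. A pair of points outside $I$ therefore costs nothing, and a pair with exactly one point $u\in I$ costs $|f_i(u)-g(u)|^p$. Pairs inside $I$ have mass $O(\epsilon^2)$.

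For both orders, this and (1) give
$$D(z_i,o)\le r\epsilon(T_i-2T_{i+1})+O(\epsilon^2),\qquad D(z_i,z_j)\ge r\epsilon(T_i-T_{i+1})-O(\epsilon^2)\quad(j\ne i).$$
For small $\epsilon$ we obtain a star, and it shrinks to $z(1,w)$ as $\epsilon\to0$. Hence $S$ is rich.

### 5.3 Concave Costs: $p<1$

For $r=1$, take the measures $\frac12(\delta_a+\delta_b)$ with $(a,b)$ near $(0,\ell)$. For $r=2$, take uniform three-point spaces whose three kernel values are distinct and close to $\ell$, and let two of these values, $a$ and $b$, vary slightly. By Remark C.2, on this family $D$ is a constant multiple of the metric
$$|a-a'|^p+|b-b'|^p.$$
By translation and scaling, it suffices to find large stars in the plane with hub $0$.

Put $b_i=3^i$ and $a_m=1$. For $i=m-1,\dots,1$, choose $a_i>a_{i+1}$ so large that
$$a_i^{p-1}a_{i+1}<2^p-1\qquad\text{and}\qquad a_i^p+b_i^p>a_{i+1}^p+b_{i+1}^p.$$
Then, for $i<j$,
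$$(a_i-a_j)^p+(b_j-b_i)^p\ge a_i^p-a_i^{p-1}a_j+2^pb_i^p>a_i^p+b_i^p>a_j^p+b_j^p.$$
So the family is rich as a subset of itself.

Together with Proposition 5.1, these three constructions prove Propositions 3.2 and 3.3.

**Remark 5.2.** The last construction also shows that $k$-NN with the fractional distances proposed in [18] is not universally consistent in $\mathbb R^2$. Related failures of the covering property for product metrics appear in [10].

## 6 Summary

We determined the exponents for which $k$-NN is consistent on finite weighted objects under four transport costs. Only $p=1$ works without any condition. The range $1<p\le2$ works under a first moment condition on the support size, and this condition is optimal among moment conditions. All other exponents fail on objects of bounded size. A flat price for unmatched mass removes the failure for every $p>1$ on separated objects.

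The results concern exact distances, so they do not cover the local minima returned by GW solvers. They also give no convergence rates. The failures are specific to $k$-NN, since other rules are universally consistent in every separable metric space [19].

## A Notation and Abbreviations

- $z=(x,w)$: a finite object with kernel $x$, weights $w$, and $N(z)$ real atoms.
- $r\in\{1,2\}$: the order of the objects.
- $F(\gamma)$ and $D$: the cost of a plan and the optimal cost.
- $\mu$: the law of $Z$.
- $\eta(z)=\mathbb P(Y=1\mid Z=z)$.
- $B(z,\tau)=\{z':D(z,z')\le\tau\}$.
- $\iota=\operatorname{diag}(w)$ and $\iota^0=\operatorname{diag}(w^0)$: identity plans.
- $e(\gamma)=\sum_{a\ne b}\gamma_{ab}$: the off-diagonal mass of a plan on a chart.
- $\tilde e(\gamma)$: the part of $e(\gamma)$ for which $a$ and $b$ are both real.
- $c,C$: positive constants that may change from line to line. They depend only on $z^0$, $M$, and the cost. They never depend on the hub or on the parameter $\kappa$ below. Constants $C_\kappa$ may also depend on $\kappa$.
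- We use the convention $0^0=1$.

## B Proof of Proposition 4.1

Fix one of the sets $S$, and discard its points outside the support of $\mu$. For bounded measurable $f\ge0$, let $\mathcal Mf(z)$ be the supremum of the $\mu$-averages of $f$ over $B(z,\tau)$, for rational $\tau\in(0,s]$. We claim that, in outer measure,
$$\mu\{z\in S:\mathcal Mf(z)>u\}\le\frac1u\int f\Lambda\,d\mu.\tag{2}$$

By continuity along increasing unions, it suffices to allow finitely many radii. Assign to each point of the set in (2) a radius at which the average exceeds $u$. Process the radii in decreasing order. At radius $\tau$, consider the points assigned $\tau$ that are not yet covered, and select a maximal subset with pairwise costs greater than $\tau$. This subset is countable by separability.

The selected balls $B_i=B(z_i,\tau_i)$ cover the set, and $D(z_i,z_j)>\max(\tau_i,\tau_j)$ for $i\ne j$. The balls that contain a given $o$ therefore define a star with hub $o$. Hence $\sum_i\mathbf 1_{B_i}\le\Lambda$. Summing $\mu(B_i)\le u^{-1}\int_{B_i}f\,d\mu$ proves (2).

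For $\tau>0$, let $\omega_z(\tau)$ be the supremum of the averages of $|\eta-\eta(z)|$ over $B(z,\tau')$, for $0<\tau'\le\tau$. Set $\omega_z(0)=0$. Every closed ball is a decreasing limit of closed balls with rational radii. Thus, for bounded continuous $g$,
$$\omega_z(0^+)\le\mathcal M|\eta-g|(z)+|\eta-g|(z).$$
By (2) and Markov's inequality, the set of $z\in S$ with $\omega_z(0^+)>2u$ has outer measure at most
$$u^{-1}\int|\eta-g|(1+\Lambda)\,d\mu.$$
The measure $(1+\Lambda)\mu$ is finite, so this can be made arbitrarily small by the choice of $g$. Taking the union over $S$, we obtain $\omega_z(0^+)=0$ for $\mu$-almost every $z$.

Fix such a $z$ in the support. Let $T$ and $U$ be the cost and the tie-breaking variable of its $(k+1)$-st neighbor. Given $(T,U)$, the first $k$ neighbors, in random order, are i.i.d. with law proportional to
$$(1-U)\,\mu|_{\{D(z,\cdot)<T\}}+U\,\mu|_{B(z,T)}.$$
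An open ball is an increasing union of closed balls. So the mean of $|\eta-\eta(z)|$ under this law is at most $\omega_z(T)$. The average $\hat\eta(z)$ of the $k$ labels therefore satisfies
$$\mathbb E|\hat\eta(z)-\eta(z)|\le\mathbb E\,\omega_z(T)+k^{-1/2}.$$
Along an admissible sequence, $T\to0$ in probability, so the right side tends to zero. The result follows from dominated convergence and the standard bound $R_{n,k}-R^*\le2\,\mathbb E|\hat\eta(Z)-\eta(Z)|$. ∎

## C Proof of Proposition 4.2: The Covering Bound

For a partial cost, we take $\epsilon_0\le1$ and $s\le\lambda$. Objects of real masses $m_1$ and $m_2$ satisfy $D\ge\lambda|m_1^r-m_2^r|$. Hence all chart elements and hubs under consideration have real mass at most $M/2$. By Proposition 2.1(a), we may work with full plans between padded objects throughout.

### C.1 Local Form of the Cost

We first record how to change a marginal. Let $\gamma\in\Gamma(w,w')$, and let $w''$ have the same total mass as $w'$. Multiply column $b$ of $\gamma$ by $\min(1,w''_b/w'_b)$, and complete the resulting partial plan to $\gamma''\in\Gamma(w,w'')$. Then $\|\gamma''-\gamma\|_1\le\|w'-w''\|_1$. Since $L$ is bounded on a chart,
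$$F(\gamma'')\le F(\gamma)+C\|w'-w''\|_1.\tag{3}$$

**Lemma C.1.** *Let $p>0$. There are $\delta_0,s_0>0$ and a chart $S$ at $z^0$ such that the following holds for all $z,z'\in S$. We have $D(z,z')\le s_0$. Every $\gamma\in\Gamma(w,w')$ with $F(\gamma)\le s_0$ satisfies $\|\gamma-\iota^0\|_1\le\delta_0$ after its rows are permuted by an element of $G$. Call a plan satisfying this inequality* aligned. *For aligned $\gamma$ and $t=\|w-w'\|_1$, we have $\gamma_{aa}\ge w^0_a/2$ for every $a$, and:*

(a) $F(\theta\iota+(1-\theta)\gamma)\le F(\gamma)-c\,\theta\,e(\gamma)$ *for $0\le\theta\le1$, and $e(\gamma)\ge t/2$.*

(b) $c\,\rho(z,z')\le D(z,z')\le C\rho(z,z')$.

(c) $F(\gamma)\ge D(z,z')+c\,\big(\tilde e(\gamma)-C\beta t\big)_+$.

Since $z$ is $G$-invariant, permuting rows by an element of $G$ changes neither the marginals nor the cost.

*Proof.* Write $\partial_{ab}$ for $\partial F/\partial\gamma_{ab}$. At $(\iota^0;x^0,x^0)$ it equals
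$$L(x^0_a,x^0_b)\quad(r=1),\qquad 2\sum_jw^0_jL(x^0_{aj},x^0_{bj})\quad(r=2).$$
This is zero for $a=b$ and positive for $a\ne b$. By continuity, there is $\delta_0\le\min_aw^0_a/2$ such that
$$\partial_{ab}-\partial_{aa}\ge c\qquad(a\ne b)\tag{4}$$
whenever $\|\gamma-\iota^0\|_1\le5\delta_0$ and $x,x'$ are close to $x^0$. If $\beta=0$, the condition $\operatorname{sep}(z^0)>2\lambda$ allows us to require also that
$$\partial_{ab}+\partial_{\hat\infty\hat\infty}-\partial_{a\hat\infty}-\partial_{\hat\infty b}\ge c\qquad(a\ne b\text{ real}).\tag{5}$$

A plan of cost zero from $z^0$ to itself is induced by an element of $G$. This is clear for $r=1$. For $r=2$, any two pairs $(a,b),(a',b')$ in its support satisfy $x^0_{aa'}=x^0_{bb'}$. Hence $\hat\infty$ is matched only to itself, and on the real atoms the support is the graph of an isometry. That isometry preserves the weights.

Compactness now gives $s_0$ and $\epsilon_0\le\delta_0$ for which the alignment claim holds. Applying (3) to $\iota$ gives
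$$D(z,z')\le F(\iota)+Ct,\qquad\text{where}\qquad c|x-x'|^p\le F(\iota)\le C|x-x'|^p.\tag{6}$$
We shrink $\epsilon_0$ so that $D\le s_0$ on $S\times S$.

The matrix $\gamma-\iota$ moves mass $\gamma_{ab}$ from entry $(a,a)$ to entry $(a,b)$, for each $a\ne b$. Integrating (4) along the segment from $\iota$ to $\gamma$ gives the first part of (a). The second part follows from the marginals. Taking $\theta=1$, we get
$$F(\gamma)\ge F(\iota)+c\,e(\gamma).\tag{7}$$
Inequalities (6) and (7) give (b). Together with $F(\gamma)\ge D(z,z')$, they also give (c) when $\beta=1$.

Suppose that $\beta=0$. For each pair of real atoms $a\ne b$, subtract $\gamma_{ab}$ from the entries $(a,b)$ and $(\hat\infty,\hat\infty)$, and add it to $(a,\hat\infty)$ and $(\hat\infty,b)$. The result is a plan with the same marginals, within $5\delta_0$ of $\iota^0$. By (5), its cost is at most $F(\gamma)-c\,\tilde e(\gamma)$. This proves (c). ∎

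**Remark C.2.** If $w=w'$, then (7) shows that $\iota$ is optimal. For a balanced cost with two atoms, (4) gives $\partial_{12}+\partial_{21}-\partial_{11}-\partial_{22}>0$. An aligned optimal plan therefore has $\min(\gamma_{12},\gamma_{21})=0$.

### C.2 Replacing the Hub by Gluing

From now on, $p\ge1$. Fix a star with hub $o=(y,u)$. Let $z_*=(x_*,w_*)$ be a center that minimizes $D(\cdot,o)$, and put $\sigma=D(z_*,o)$. For a center $z=(x,w)$, write
$$\xi=|x-x_*|,\qquad t=\|w-w_*\|_1,\qquad\rho=\xi^p+t.$$

Fix an optimal plan $\gamma^*$ from $o$ to $z_*$. Put $\Delta_{\mathbf j,\mathbf b}=\min\{1,L(y_{\mathbf j},x_{*\mathbf b})^{1/p}\}$, and define
$$h_{jb}=\Delta_{j,b}\quad(r=1),\qquad h_{jb}=\sum_{j',b'}\gamma^*_{j'b'}\,\Delta_{(j,j'),(b,b')}\quad(r=2).$$
Number the pairs $(j,b)$ from $1$ to $J\le CN(o)$ so that $h_1\ge\dots\ge h_J$. Let $v_i$ be the $\gamma^*$-mass of the $i$-th pair. By Jensen's inequality,
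$$h_i\le C,\qquad\sum_iv_ih_i^p\le C\sigma,\qquad\sum_iv_ih_i\le C\sigma^{1/p}.\tag{8}$$

Define
$$\Phi(t)=\max\Big\{\sum_ih_im_i:\ 0\le m_i\le v_i,\ \sum_im_i\le t\Big\}.$$
This function is non-decreasing and concave with $\Phi(0)=0$, so it is subadditive. For every $\zeta>0$ we have $h\le\zeta+\zeta^{1-p}h^p$, and hence
$$\Phi(t)\le\zeta t+C\zeta^{1-p}\sigma.\tag{9}$$

**Lemma C.3.** *If $s$ is small enough, every center $z$ satisfies $\rho\le C\,D(z,o)$ and*
$$D(z,z_*)\le D(z,o)+C\big(\sigma+\xi^{p-1}\sigma^{1/p}+\Phi(\beta t)\big).$$

*Proof.* Let $\gamma$ be an optimal plan from $z$ to $o$. Glue it to $\gamma^*$ by setting $\Pi_{ajb}=\gamma_{aj}\gamma^*_{jb}/u_j$. Let $\bar\gamma\in\Gamma(w,w_*)$ be the $(a,b)$-marginal of $\Pi$. Under $\Pi^{\otimes r}$, write $A=x_{\mathbf a}$, $V=y_{\mathbf j}$ and $B=x_{*\mathbf b}$. We claim that

$$L(A,B)\le L(A,V)+\begin{cases}L(V,B),&\text{if }A=\infty\text{ or }B=\infty,\\ C\|A-B\|^{p-1}\Delta,&\text{otherwise.}\end{cases}\tag{10}$$

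In the first case, the left side is $0$ or $\lambda$. If it is $\lambda$, then so is one of the two terms on the right.

In the second case, suppose first that $V$ is finite and $\|V-B\|\le1$. The claim then follows from the triangle inequality and the convexity of the $p$-th power. Otherwise $\Delta\ge c$, and the claim holds because $\|A-B\|\le C$.

By (10) and Young's inequality, $L(A,B)\le C(L(A,V)+L(V,B))$. Integrating, and using $\sigma\le D(z,o)$, gives $F(\bar\gamma)\le C\,D(z,o)$. With Lemma C.1(b), this proves the first assertion. For small $s$ it also gives $F(\bar\gamma)\le s_0$. After permuting the rows of $\gamma$, we may assume that $\bar\gamma$ is aligned.

We now integrate (10) again, separating three kinds of tuples.

- Tuples with $A$ or $B$ infinite contribute an error of at most $\sigma$.
- Real tuples with $\mathbf a=\mathbf b$ have $\|A-B\|\le\xi$. By (8), they contribute at most $C\xi^{p-1}\sigma^{1/p}$.
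- Every remaining tuple contains a triple $(a,j,b)$ with $a\ne b$ real. Let $m_{jb}\le\gamma^*_{jb}$ be the $\Pi$-mass of such triples over $(j,b)$. These masses sum to $\tilde e=\tilde e(\bar\gamma)$. The contribution is at most $Cr\sum m_{jb}h_{jb}\le C\Phi(\tilde e)$.

Let $E=(\tilde e-C\beta t)_+$ be the quantity in Lemma C.1(c). We obtain
$$D(z,z_*)+cE\le F(\bar\gamma)\le D(z,o)+C\big(\sigma+\xi^{p-1}\sigma^{1/p}+\Phi(\tilde e)\big).$$
By subadditivity and (9),
$$\Phi(\tilde e)\le C\Phi(\beta t)+\zeta E+C\zeta^{1-p}\sigma.$$
For a sufficiently small constant $\zeta$, the term containing $E$ is absorbed by the left side. ∎

### C.3 Comparing Two Centers

Let $0<\kappa<1$ be a small constant. Partition the unit spheres of $|\cdot|$ and $\|\cdot\|_1$ into finitely many cells of diameter at most $\kappa$. The cell of a nonzero vector is the cell of its normalization, and the zero vector has a cell of its own. For a second center $z'$, define $\xi',t',\rho'$ as above.

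**Lemma C.4.** *Suppose that $x-x_*$ and $x'-x_*$ have the same cell, and that $w-w_*$ and $w'-w_*$ have the same cell. If $\kappa$ is small enough, then*
$$D(z,z')\le D(z,z_*)+C\beta t\xi'+E_x+E_w,$$
*where*
$$E_x=\begin{cases}-c\,\xi^{p-1}\xi',&\xi'\le\xi,\\ C\xi'^p,&\xi'>\xi,\end{cases}\qquad E_w=\begin{cases}-c\,t',&t'\le t,\\ Ct',&t'>t.\end{cases}$$

*Proof.* We pass from $z_*$ to $z'$ through $\tilde z=(x',w_*)\in S$.

*Changing the kernel.* Let $\gamma$ be an aligned optimal plan from $z$ to $z_*$. By Lemma C.1(c), $\tilde e(\gamma)\le C\beta t$. As a function of the second kernel $x''$,
$$F(\gamma;x,x'')=\Psi(x-x'')+Q(x'')+\text{const},\qquad\Psi(v)=\sum_{\mathbf a\text{ real}}\|v_{\mathbf a}\|^p\prod_i\gamma_{a_ia_i}.$$
The constant collects the terms that involve $\hat\infty$, whose price does not depend on the kernel. The function $Q$ collects the real terms with $\mathbf a\ne\mathbf b$. These have total mass at most $C\beta t$, so $Q$ is $C\beta t$-Lipschitz.

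Put $v=x-x_*$ and $v'=x'-x_*$. If $\xi'>\xi$, then $\Psi(v-v')\le C\xi'^p$. If $0<\xi'\le\xi$, put $\theta=\xi'/\xi$. Then $|v'-\theta v|\le\kappa\xi'$ and $\Psi(v)\ge c\xi^p$, so
$$\Psi(v-v')\le(1-\theta)^p\Psi(v)+C\xi^{p-1}\kappa\xi'\le\Psi(v)-(c-C\kappa)\,\xi^{p-1}\xi'.$$
The case $\xi'=0$ is trivial. Thus $D(z,\tilde z)\le D(z,z_*)+C\beta t\xi'+E_x$.

*Changing the weights.* By (3), $D(z,z')\le D(z,\tilde z)+Ct'$. If $0<t'\le t$, put $\theta=t'/t$, and let $\gamma$ now be an aligned optimal plan from $z$ to $\tilde z$. By Lemma C.1(a), the plan $\theta\iota+(1-\theta)\gamma$ costs at most $D(z,\tilde z)-ct'$. Its second marginal is $w_*+\theta(w-w_*)$, which is within $\kappa t'$ of $w'$. By (3),
$$D(z,z')\le D(z,\tilde z)-(c-C\kappa)t'.\qquad∎$$

### C.4 Completing the Count

If $\sigma=0$, the star has only one center. Assume therefore that $\sigma>0$. We classify the centers by the following data.

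1. The cells of $x-x_*$ and $w-w_*$.
2. The truth values of the four inequalities
$$t\le\kappa\xi^p,\qquad\xi^p\le\kappa t,\qquad t\le\kappa\xi,\qquad\sigma^{1/p}\le\kappa\xi.$$
3. In case (ii) only, the index $j\in\{0,\dots,J\}$ with $\tau_j\le\kappa t<\tau_{j+1}$. Here $\tau_j=\sum_{i\le j}v_ih_i$ and $\tau_{J+1}=\infty$.

There are at most $C_\kappa$ classes in case (i), and at most $C_\kappa N(o)$ in case (ii). We will choose $\kappa$ small, then a constant $K$ large, and then $s$ small. By Lemma C.3, the last choice ensures that $\xi\le1$ and $t\le\kappa^2$ for all centers.

**Claim.** No class contains two centers $z,z'$ with $K\sigma\le\rho'\le\kappa\rho/2$.

Suppose that it does, and put $g=\xi^{p-1}\xi'+\rho'$.

*The gain.* Since $\rho'<\rho$, there are three cases.

- If $\xi'\le\xi$ and $t'\le t$, then $g\le2(\xi^{p-1}\xi'+t')$.
- If $t'>t$, then $\xi'\le\xi$. Also $t<\kappa\rho/2$, which gives $t\le\kappa\xi^p$. The center $z'$ satisfies the same inequality, so $t'\le\kappa\xi'^p\le\kappa\xi^{p-1}\xi'$. Hence $g\le3\xi^{p-1}\xi'$.
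- If $\xi'>\xi$, then $t'\le t$, and similarly $\xi^p\le\kappa t$. Hence $\xi'^p\le\kappa t'$ and $g\le3t'$.

In each case, for small $\kappa$,
$$E_x+E_w\le-cg.\tag{11}$$

*The cross term.* Either $\beta t=0$ or $p\le2$. Suppose the latter. If $t\le\kappa\xi$, then $t\xi'\le\kappa\xi^{p-1}\xi'$, because $\xi\le1$. Otherwise $t'>\kappa\xi'$ as well, so $t\xi'\le tt'/\kappa\le\kappa t'$. Thus
$$\beta t\xi'\le\kappa g.\tag{12}$$

*The hub terms.* If $\sigma^{1/p}\le\kappa\xi'$, then $\xi^{p-1}\sigma^{1/p}\le\kappa g$. Otherwise $\kappa\xi<\sigma^{1/p}$ as well, so $\xi^{p-1}\sigma^{1/p}\le\kappa^{1-p}\sigma$.

In case (i), $\Phi(\beta t)\le C\sigma$. Indeed, either $\beta t=0$, or $p=1$ and (8) applies.

In case (ii), let $j$ be the common index of $z$ and $z'$, and set $h_{J+1}=0$. Then
$$\Phi(t)\le\tau_j+h_{j+1}t,\qquad\tau_j\le\kappa t'.$$
For $j<J$, the ordering of the $h_i$, the assumption $p\le2$, and (8) give
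$$h_{j+1}t\le\frac{h_{j+1}\tau_{j+1}}\kappa\le\frac1\kappa\sum_iv_ih_i^2\le\frac C\kappa\sum_iv_ih_i^p\le\frac{C\sigma}\kappa.$$

In both cases, therefore,
$$\xi^{p-1}\sigma^{1/p}+\Phi(\beta t)\le2\kappa g+C_\kappa\sigma.\tag{13}$$

Combining Lemmas C.3 and C.4 with (11)–(13), we find
$$D(z,z')\le D(z,o)-(c-C\kappa)g+C_\kappa\sigma.$$
Choose $\kappa$ with $C\kappa\le c/2$, and then choose $K\ge2C_\kappa/c$. Since $g\ge K\sigma$, we obtain $D(z,z')\le D(z,o)$. This contradicts the definition of a star and proves the claim.

We finish with a packing bound. Suppose that a set of points satisfies $\rho(\cdot,z_*)\le R$ and has pairwise values of $\rho$ at least $\theta R$. Its size is then bounded in terms of $\theta$ and the chart, uniformly in $R$. To see this, rescale kernels by $R^{-1/p}$ and weights by $R^{-1}$.

The centers with $\rho<K\sigma$ have pairwise costs greater than $\sigma$. By Lemma C.1(b) and the packing bound, their number is bounded by a constant.

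Among the remaining centers of one class, the claim shows that all values of $\rho$ lie within a factor $2/\kappa$ of each other. By Lemma C.3, their pairwise costs satisfy $D(z,z')>D(z,o)\ge c\rho$. The packing bound again limits their number to a constant. Summing over the classes proves (i) and (ii). ∎

## D Proof of Proposition 5.1

Let $d$ denote the metric, which is an increasing function of $D$. Fix a small $\delta\in(0,1/6)$.

### D.1 The Tree

We build a rooted tree with $P_j$ nodes at depth $j$, where $P_0=1$. Each node of depth $j$ has $m_j=P_{j+1}/P_j\ge2$ children. A node $v$ carries a closed $d$-ball $B_v$ of radius $\epsilon_v$, centered in $S$, such that $B_v\cap S$ is compact.

Given $B_v$, choose a star with $m_j$ centers in $S$ and hub $o_v$, all within $\epsilon_v/4$ of the center of $B_v$. Place the balls of the children at these centers, with radii below $\epsilon_v/8$. The inequalities defining a star are strict. We can therefore take the radii so small that the balls are disjoint, avoid $o_v$, and satisfy $d(z,o_v)<d(z,z')$ whenever $z$ and $z'$ lie in different child balls.

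The same inequality holds when $z$ lies in a child ball and $z'\notin B_v$, because $d(z,o_v)<5\epsilon_v/8<d(z,z')$.

Each infinite branch converges to a point of $S$, and no such point is a hub. Give each hub of depth $j$ mass $a_j$ and label $1$, where $\sum_jP_ja_j\le\delta$. Spread the remaining mass uniformly over the branches, with label $0$. Each ball of depth $j$ then has mass at most $1/P_j$.

Our law is the equal mixture of $H$ such trees with disjoint root balls. Its labels are deterministic, so $R^*=0$.

Put $\alpha=k/n$. Suppose that one of the trees has a level $j$ with
$$\frac1{\delta P_{j+1}}\le\alpha\le\frac{\delta a_j}H.\tag{14}$$
Let $z$ be a branch point of that tree. Let $v$ and $v'$ be the nodes of its branch at depths $j$ and $j+1$. By construction, every sample within distance $d(z,o_v)$ of $z$ lies in $B_{v'}\cup\{o_v\}$.

The expected number of samples in $B_{v'}$ is at most $\delta k$. By Markov's inequality, there are fewer than $k/2$ of them with probability at least $1-2\delta$. The expected number of samples at $o_v$ is at least $k/\delta$. By Chebyshev's inequality, there are at least $k$ of them with probability at least $1-4\delta$.

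When both events occur, more than half of the $k$ neighbors of $z$ equal $o_v$. Thus $z$ is misclassified with probability at least $1-6\delta$.

### D.2 Failure for All $k\le\alpha_0n$

Take $a_j=\delta2^{-j-1}/P_j$ and $\alpha_0=\delta^2/(2H)$. Given $\alpha\le\alpha_0$ and a tree, let $j$ be the largest index with $\alpha\le\delta a_j/H$. Then (14) holds unless $\alpha$ lies in the *gap*
$$\Big(\frac{\delta a_{j+1}}H,\ \frac1{\delta P_{j+1}}\Big).$$

Choose the numbers $P_j$ level by level, taking the $H$ trees in turn. Make each number so large that its gap lies below all gaps chosen earlier. Every $\alpha\le\alpha_0$ then lies in a gap of at most one tree. Hence
$$R_{n,k}\ge(1-1/H)(1-\delta)(1-6\delta).$$
This exceeds $1-\varepsilon$ for large $H$ and small $\delta$.

### D.3 Failure under a Sublinear Moment

Take $H=1$. Given $P_j$, choose $n_j$ large and put
$$\alpha_j=k_{n_j}/n_j,\qquad a_j=\alpha_j/\delta,\qquad m_j=\big\lceil1/(\delta\alpha_jP_j)\big\rceil.$$
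Then (14) holds for $\alpha=\alpha_j$. The hubs of depth $j$ have total mass $P_ja_j\le2/(\delta^2m_j)$.

We have $m_j\to\infty$ as $n_j\to\infty$. Since $\psi(m)=o(m)$, we can choose $n_j>n_{j-1}$ so that
$$\frac{2\,\big(1+\psi(m_j+2)\big)}{\delta^2m_j}\le\delta2^{-j-1}.$$
The total mass of the hubs is then at most $\delta$, and $\mathbb E\psi(N(Z))\le\psi(2)+\delta$. Finally, $R_{n_j,k_{n_j}}\ge(1-\delta)(1-6\delta)$ for every $j$. Taking $\delta$ small completes the proof. ∎
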